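# Recovering the Social Influence Function in a Dynamic Logit Model with Endogenous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic logit model with fixed effects and endogenous networks of Gueyap Kounga (2026), the change in the social influence function over one transition is identified. This paper asks whether the function itself can be recovered. I assume three waves, dense networks, and a continuously distributed scalar index that moves once by an unknown common map. I also assume an own-type link probability that is strictly monotone in the index, and covariates with mass points at stability. An absolutely continuous influence function is then identified up to a constant whenever the periodic points of the map have measure zero. With Lipschitz links and movement, strongly increasing expected degrees, and a known bound on $s$ derivatives of the function, one estimator attains the minimax rate for the contrast between two types, whatever the map. I compute this rate for smooth increasing maps whose fixed points have finite multiplicity. For two types that are neither fixed nor on a common orbit, it is $n^{-s/(2s+1)}(\log n)^{(s+1)/(2s+1)}$ if the fixed points are simple. If they have multiplicity $m\ge2$, it is $n^{-s/(2s+2-1/m)}$, and it slows to $n^{-s/(2s+2m-1)}$ when a fixed point separates the two types.

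*Keywords:* Dynamic logit, social networks, fixed effects, nonparametric identification, minimax rates, functional equations.

*JEL Classification:* C14, C23, C25, D85.

## 1 Introduction

When a cohort enters a new stage of school, some students become more sociable and others less so, and their propensity to smoke may change as a result. A researcher who follows the cohort can hope to learn how much this move mattered for each kind of student. A school that is weighing a different intervention needs the effect of a move that no student in the data has made. Comparing sociable with unsociable students does not give that effect, because the two groups may also differ in permanent traits.

This paper studies the problem in the model of Gueyap Kounga (2026), henceforth GK. A binary outcome depends on covariates, its own lag, a fixed effect $\mu_i$, and an unknown function $\lambda$ of a latent index $w_{it}$ that also governs friendships. GK calls $\lambda$ the social influence function. If the index moves from $w$ to $g(w)$ between two waves, GK's argument identifies the coefficients and the movement

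$$d(w)=\lambda(g(w))-\lambda(w).\tag{1}$$

GK treats $\lambda$ itself as beyond reach, for two reasons: the fixed effect absorbs any constant added to $\lambda$, and it absorbs all of $\lambda$ when the index does not move. This leaves open what happens to the shape of $\lambda$ when the index does move.

At first sight little can be learned. Each type makes exactly one move, so (1) compares $\lambda$ only along the orbits $w,g(w),g^2(w),\dots$ A function that is constant on orbits can be added to $\lambda$ and subtracted from the fixed effect. For a smooth increasing map, such functions form an infinite-dimensional space.

My first result is that absolute continuity removes all of them except the constants, provided that almost no type is periodic under $g$ (Theorem 1). The map need be neither monotone nor continuous. For increasing maps the condition is also necessary, and it says that almost every type moves. The theorem assumes that the probability of a link between two agents of the same type is strictly monotone in that type, so that the networks of different waves share a scale. It also assumes a continuously distributed index and enough agents with exactly stable covariates.

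The second result concerns estimation of a contrast $\lambda(a)-\lambda(b)$. Suppose in addition that links and movement are Lipschitz, that expected degree increases with the index at a rate bounded away from zero, and that $\lambda$ has $s$ derivatives with a known bound. I construct an estimator that attains the minimax rate for every map $g$, without knowing the map (Theorem 2). No procedure improves on this rate even if it observes the latent indices. Its first step also estimates the coefficients at the root-$n$ rate. With a continuous index GK proves consistency only, although under weaker conditions.

The third result computes the rate for smooth increasing maps with fixed points of finite multiplicity (Theorem 3). The rate is set by the types that do not move, however far they are from $a$ and $b$. When the fixed points are simple, as under linear mean reversion, it is within a logarithmic factor of the nonparametric regression rate $n^{-s/(2s+1)}$. One transition is then almost as informative as random assignment of the index. When $g$ is tangent to the identity at the relevant fixed points, the loss is a power of $n$, which I determine.

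The paper is theoretical, and it provides rates but no limiting distributions. Section 2 discusses related work and Section 3 states the model. Section 4 treats identification, Section 5 defines the estimator, and Section 6 gives its properties. Section 7 concludes. The longer proofs are in the Appendix.

## 2 Literature Review

The paper draws on three bodies of work: latent heterogeneity in panels and networks, identification by iterating a map, and minimax estimation of linear functionals.

Honoré and Kyriazidou (2000) remove the fixed effect from a dynamic logit by comparing the two orderings of a switch. Auerbach (2022) controls for an unknown function of a latent index by matching on links, and he can recover that function because his cross-section has no fixed effect. GK combines these ideas and is the closest paper. Its Corollary 1 identifies $d$, and its Appendix B proposes an estimator of $d$ without a rate. Nonparametric panel regressions with fixed effects (Henderson, Carroll, and Li, 2008; Mammen, Støve, and Tjøstheim, 2009) recover a function from its differences, but they use regressors whose values at two dates have a joint density. Here that distribution is concentrated on a curve. Sorting agents by degree, as I do in estimation, follows Bickel and Chen (2009) and Chan and Airoldi (2014).

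Equation (1) is a linear iterative functional equation, or cohomological equation (Kuczma, Choczewski, and Ger, 1990). Solving it by iterating an increasing map toward a fixed point is classical. Torgovitsky (2015) and D'Haultfœuille and Février (2015) use that idea to identify triangular models with a binary instrument, and Theorem 1 for an increasing map with isolated fixed points is an instance of it. The argument for arbitrary maps is different and uses level sets. Those two papers do not give nonparametric rates. Sunada (2026) studies optimal rates in a separable triangular model, with an estimator that smooths over the instrument.

Donoho (1994) shows that a modulus of continuity governs the minimax risk for a linear functional in Gaussian models, and Armstrong and Kolesár (2018) develop this approach for econometrics. The weights in my estimator are theirs, applied to a design that is estimated from the network. Rate results for nonparametric instrumental regression (Chen and Reiss, 2011; Breunig and Johannes, 2016) assume an injective operator and do not apply to (1). When $g$ is a rotation of a circle, (1) is a deconvolution problem of the kind studied by Johnstone and Raimondo (2004). I know of no earlier minimax rates for (1) with a map that has fixed points.

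## 3 Model

Agents $i=1,\dots,n$ have an observed initial outcome $y_{i0}$ and are followed over waves $t=1,2,3$. Outcomes and undirected links satisfy

$$y_{it}=\mathbf 1\{X_{it}'\beta+\alpha y_{i,t-1}+\lambda(w_{it})+\mu_i\ge\varepsilon_{it}\},$$

$$D_{ijt}=\mathbf 1\{f(w_{it},w_{jt};y_{i,t-1},y_{j,t-1})\ge\eta_{ijt}\},\qquad i<j.$$

The data are the outcomes, covariates, and links. Write $\theta=(\beta',\alpha)'$, and let $F$ be the logistic distribution function. The link function $f$ is unknown and symmetric in the two agents.

**Assumption 1 (Sampling).** The primitives $(y_{i0},X_i,w_i,\mu_i)$ are i.i.d. The $\varepsilon_{it}$ are i.i.d. standard logistic, and the $\eta_{ijt}$ are i.i.d. uniform. The primitives and the two arrays of shocks are mutually independent.

**Assumption 2 (Common movement).** The index $w_{i1}$ lies in a compact interval $I\subseteq[0,1]$, and $w_{i2}=w_{i3}=g(w_{i1})$ for a measurable map $g:I\to I$. Both $I$ and $g$ are unknown.

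Assumption 1 is GK's. Assumption 2 is the case of a common map, followed by a stable wave, that GK discusses.

**Assumption 3 (Scale of the index).** The function $f$ is continuous, and $f(u,u;0,0)=u$ for $u\in I$.

The restriction here is that the own-type link probability $f(u,u;0,0)$ is strictly monotone. Given that, the probability can serve as the index, and a type then has a meaning that does not depend on labels. All smoothness conditions refer to this scale. After rescaling, the assumption covers the link function $F(8(u+v-1))$ of GK's continuous design. It excludes pure homophily, under which the own-type probability is constant.

**Assumption 4 (Overlap and rank).** For a constant $C_0\ge1$ and a known finite set $\mathcal X$ of covariate paths:

(i) $\|\theta\|\le C_0$ and $\mathbb P(y_{i0}=0)\ge1/C_0$. The density of $w_{i1}$ is at most $C_0$, and its density given $y_{i0}=0$ is at least $1/C_0$ on $I$.

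(ii) Every $x\in\mathcal X$ has $x_2=x_3$, and the differences $x_1-x_2$ do not all lie in one affine hyperplane.

(iii) For every $x\in\mathcal X$, almost surely,
$$\mathbb P\big(X_i=x,\ |\lambda(w_{i1})+\mu_i|\le C_0\ \big|\ w_{i1},\,y_{i0}=0\big)\ge1/C_0.$$

Part (iii) keeps the choice probabilities of some agents of each type away from zero and one. The fixed effect may otherwise depend on the index in any way.

## 4 Identification

A *structure* consists of $(\theta,\lambda,f,I,g)$ and the law of the primitives. Two structures are observationally equivalent if they give the same law of the data for every $n$.

### 4.1 The Movement

I use two results of GK, which hold under Assumptions 1–4. Call $q=(x,y_3)\in\mathcal X\times\{0,1\}$ a *cell*, and put $z_q=((x_1-x_2)',-y_3)'$. Agent $i$ is a *switcher in cell $q$* if $y_{i0}=0$, $X_i=x$, $y_{i3}=y_3$, and $y_{i1}+y_{i2}=1$. By GK's Lemma 1,

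$$\mathbb P(y_{i2}=1\mid\text{primitives of }i,\ i\text{ is a switcher in }q)=F\big(d(w_{i1})-z_q'\theta\big).\tag{2}$$

Second, by GK's Lemma 4(a) and (c), for two agents with zero initial outcome a statistic of the first network converges in probability to their codegree distance $\delta(w_{i1},w_{j1})$. This is a continuous function. It vanishes at $(u,v)$ exactly when $f(u,\cdot\,;0,\cdot)$ and $f(v,\cdot\,;0,\cdot)$ agree on the support of $(w_{l1},y_{l0})$.

**Lemma 1 (Identification of the movement).** *Under Assumptions 1–4, $I$ and $\theta$ are identified, and $g$ and $d$ are identified almost everywhere on $I$.*

*Proof.* If $\delta(u,v)=0$, then $u=f(u,u;0,0)=f(u,v;0,0)=f(v,v;0,0)=v$. By compactness, the neighborhoods $\{v:\delta(u,v)<r\}$ shrink to $u$ as $r\downarrow0$. Fix an agent $i$ with $y_{i0}=0$, and consider the agents with zero initial outcome within distance $r$ of her. As $n\to\infty$ and then $r\downarrow0$, their wave-1 link frequency converges to $f(w_{i1},w_{i1};0,0)=w_{i1}$. Hence $w_{i1}$ can be treated as observed whenever $y_{i0}=0$, and $I$ is its support.

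Two agents with zero outcomes at dates 0 and 1, and with wave-1 indices $u$ and $v$, link at wave 2 with probability $f(g(u),g(v);0,0)$. This function is therefore identified almost everywhere. At each Lebesgue point $u$ of $g$, its average over $[u-r,u+r]^2$ tends to $f(g(u),g(u);0,0)=g(u)$.

Finally, (2) identifies $d(u)-z_q'\theta$ in every cell. The $z_q$ lie in no affine hyperplane, so differences across cells identify $\theta$, and then $d$. ∎

### 4.2 The Social Influence Function

A point $u$ is *periodic* if $g^k(u)=u$ for some $k\ge1$.

**Theorem 1 (Identification of $\lambda$).** *Suppose Assumptions 1–4 hold.*

*(a) A measurable function $\lambda+h$ belongs to an observationally equivalent structure if and only if $h\circ g=h$ almost everywhere on $I$.*

*(b) If the periodic points of $g$ have Lebesgue measure zero, then among absolutely continuous functions on $I$, $\lambda$ is identified up to an additive constant.*

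*(c) If $g$ is nondecreasing, the condition in (b) is also necessary.*

*Proof.* (a) Necessity follows from Lemma 1 and (1). Conversely, replace $(\lambda,\mu_i)$ by $(\lambda+h,\ \mu_i-h(w_{i1}))$. This changes no outcome and no link almost surely, and it preserves the assumptions.

(b) Let $h$ be absolutely continuous with $h\circ g=h$ almost everywhere. Let $N$ be the null set of points that are periodic or at which this equality fails. Absolutely continuous functions map null sets to null sets, so $h(N)$ is null. By Banach's (1925) indicatrix theorem, $\int\#h^{-1}(t)\,dt$ equals the total variation of $h$, so almost every level set is finite.

If $h$ were not constant, its range would have positive length. Some level set would then be nonempty, finite, and disjoint from $N$. The map $g$ sends this finite set into itself, so the set contains a periodic point. This is a contradiction.

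(c) The periodic points of a nondecreasing map are fixed points, and no fixed point lies strictly between $u$ and $g(u)$. Let $h(u)$ be the measure of the set of fixed points below $u$. Then $h$ is Lipschitz and $h\circ g=h$. It is not constant if the fixed points have positive measure. ∎

The two cases noted by GK are the extremes of the theorem. Constants always satisfy the condition in (a), and every function satisfies it when $g$ is the identity. The scalar index matters for (b). An irrational rotation of an annulus has no periodic points, yet it preserves every function of the radius.

## 5 Estimation

The target is $\Delta=\lambda(a)-\lambda(b)$ for given distinct types $a,b\in I$. It is the change in the log odds when an agent is moved from $b$ to $a$ with her fixed effect unchanged.

Fix an integer $s\ge1$ and $L>0$. Let $\Lambda$ be the set of functions $h$ on $[0,1]$ with $h^{(s-1)}$ Lipschitz and $\|h^{(j)}\|_\infty\le L$ for $0\le j\le s$. This set is convex, symmetric, and compact in the uniform norm. The estimator uses $s$, $L$, and $\mathcal X$, and no other information about the structure.

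### 5.1 Estimating the Movement

Let $M=\lfloor\sqrt n\rfloor$. Take the $n_0$ odd-numbered agents with $y_{i0}=0$. Rank them by the share $\hat\kappa_i$ of even-numbered agents to whom they are linked at wave 1, breaking ties by agent number. Block $j=1,\dots,M$ consists of the ranks $r$ with $(j-1)/M<r/n_0\le j/M$. In block $j$, compute:

- $\hat u_j$, the share of pairs that are linked at wave 1;
- $\hat v_j$, the share of pairs that are linked at wave 2, among the members with $y_{i1}=y_{i2}=0$;
- $\hat o_{jq}$, the log of the ratio of upward to downward switches among the switchers in cell $q$.

If any of these is undefined, set all estimates to zero.

By Assumption 3, $\hat u_j$ estimates the type of the block, and $\hat v_j$ estimates the type to which it moves. Computing $\hat v_j$ from non-switchers keeps it free of the switching orders that enter $\hat o_{jq}$.

Let $\hat\theta$ be minus the slope in the least squares regression, across cells, of $M^{-1}\sum_j\hat o_{jq}$ on a constant and $z_q$. Let $\hat d_j$ be the average over cells of $\hat o_{jq}+z_q'\hat\theta$.

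### 5.2 Feasible Estimator

For vectors in $\mathbb R^M$, write $\langle\psi,e\rangle_M=M^{-1}\sum_j\psi_je_j$, with norm $\|\cdot\|_M$. Define

$$(\hat Ah)_j=h(\hat v_j)-h(\hat u_j),\qquad \hat B(\psi)=\sup_{h\in\Lambda}\big|h(a)-h(b)-\langle\psi,\hat Ah\rangle_M\big|.$$

The quantity $\hat B(\psi)$ is the worst-case bias of the weights $\psi$ in the estimated design. Let $\hat\psi$ be the minimizer of least norm of the convex function $\hat B(\psi)+n^{-1/2}\|\psi\|_M$. The estimator is

$$\hat\Delta=\langle\hat\psi,\hat d\rangle_M.$$

## 6 Asymptotic Properties

### 6.1 Minimax Optimality

**Assumption 5 (Regularity).** The function $\lambda$ belongs to $\Lambda$. The functions $g$ and $f(\cdot,\cdot\,;0,0)$ are $C_0$-Lipschitz. The expected degree $\kappa(u)=\mathbb E[f(u,w_{l1};0,y_{l0})]$ satisfies $\kappa(v)-\kappa(u)\ge(v-u)/C_0$ for $u<v$ in $I$.

Let $\mathcal P$ be the class of structures that satisfy Assumptions 1–5 with given $(C_0,\mathcal X,s,L)$ and have $a,b\in I$. Define the modulus

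$$\omega_g(\sigma)=\sup\big\{h(a)-h(b):\ h\in\Lambda,\ \|h\circ g-h\|_{L^2(I)}\le\sigma\big\}.$$

Dividing $h$ by $K$ shows that $\omega_g(K\sigma)\le K\omega_g(\sigma)$ for $K\ge1$.

**Theorem 2 (Minimax optimality).**

*(a) Uniformly over $\mathcal P$,*
$$\hat\theta-\theta=O_p(n^{-1/2}),\qquad\hat\Delta-\Delta=O_p\big(\omega_g(n^{-1/2})\big).$$

*(b) For every structure in $\mathcal P$ and every $n$, there are two structures in $\mathcal P$ with the same $(\theta,f,I,g)$ as that structure and the following property. Under one of the two, any estimator of $\Delta$ errs by at least $(2C_0)^{-1/2}\omega_g(n^{-1/2})$ with probability at least $1/4$. This holds even if the estimator observes the latent indices.*

Thus $\omega_g(n^{-1/2})$ is the minimax rate over the structures with map $g$, and estimating the indices and the map costs only a constant factor. If the periodic points of $g$ have measure zero, then $\omega_g(\sigma)\to0$ as $\sigma\downarrow0$, by the compactness of $\Lambda$ and the proof of Theorem 1(b). In that case $\hat\Delta$ is consistent.

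### 6.2 Rates for Rank-Preserving Movements

**Assumption 6 (Rank preservation).** The map $g$ is infinitely differentiable on $I$, with $g'>0$. At each fixed point, $g(w)-w$ has a zero of finite order, called the *multiplicity* of that point.

There are then finitely many fixed points, and at least one. A fixed point $p$ is simple when $g'(p)\ne1$. Call each connected component of the set of non-fixed points a *basin*. Two types are *on a common orbit* if an iterate of $g$ maps one to the other.

**Theorem 3 (Rates).** *Suppose Assumption 6 holds and neither $a$ nor $b$ is a fixed point. Up to constants that depend on $(I,g,a,b,s,L)$, $\omega_g(n^{-1/2})$ has the following order.*

*(a) If $a$ and $b$ are on a common orbit, the order is $n^{-s/(2s+1)}$.*

*(b) If they are in the same basin but not on a common orbit, let $m$ be the smallest multiplicity of a fixed endpoint of the basin. The order is*
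$$n^{-\frac{s}{2s+1}}(\log n)^{\frac{s+1}{2s+1}}\quad\text{if }m=1,\qquad\qquad n^{-\frac{s}{2s+2-1/m}}\quad\text{if }m\ge2.$$

*(c) If they are in different basins, let $m$ be the largest multiplicity of a fixed point between them. The order is*
$$n^{-\frac{s}{2s+1}}(\log n)^{\frac{s+1}{2s+1}}\quad\text{if }m=1,\qquad\qquad n^{-\frac{s}{2s+2m-1}}\quad\text{if }m\ge2.$$

Two orbits can be compared only where they are close enough for smoothness to connect them, which happens near a fixed point. Reaching a simple fixed point takes about $\log n$ steps, and each step can hide an undetectable change in $\lambda$. Near a multiple fixed point the steps are shorter and more numerous, so more can be hidden. Within a basin, the two orbits only have to approach each other. The more favorable endpoint can be used, and the exponent never falls below $s/(2s+2)$. Across basins, every intervening fixed point has to be crossed, and the exponent tends to zero as $m$ grows.

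For example, take $s=1$ and types that are not on a common orbit. Under linear mean reversion, $g(w)=p+\rho(w-p)$ with $0<\rho<1$, the rate is $n^{-1/3}(\log n)^{2/3}$. Under $g(w)=w-\rho(w-p)^3$ with $\rho>0$ small, it is $n^{-3/11}$ for types on the same side of $p$ and $n^{-1/7}$ for types on opposite sides.

## 7 Conclusion

Under the scale and overlap conditions above, a single common transition separates an absolutely continuous social influence function from the fixed effect, up to a constant, unless a positive share of types is periodic. Under the additional regularity conditions, contrasts of the function can be estimated at the minimax rate without knowing the movement. For smooth rank-preserving movements, that rate is determined by the multiplicities of the fixed points. I have not treated sparse networks, covariates without mass points, adaptation to unknown smoothness, or explicit rates for non-monotone maps.

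## Appendix

The letters $c$ and $C$ denote positive constants. In A.1 and A.2 they depend only on $(C_0,\mathcal X,s,L)$, and all stochastic bounds are uniform over $\mathcal P$.

### A.1 The Block Statistics

Let $G$ be the distribution function of $w_{i1}$ given $y_{i0}=0$, and put $u_j=G^{-1}(j/M)$. By Assumption 4(i), $G^{-1}$ is $C_0$-Lipschitz. Let $\mathcal G$ be the $\sigma$-field generated by the primitives, the link shocks, and all pairs $(y_{i1}+y_{i2},\,y_{i3})$. The blocks, the sets of switchers, $\hat u$, and $\hat v$ are $\mathcal G$-measurable.

**Lemma 2 (Block statistics).** *We have $\|\hat u-u\|_M+\|\hat v-g(u)\|_M=O_p(n^{-1/2})$ and*
$$\hat o_{jq}=d(u_j)-z_q'\theta+\xi_{jq}+e_{jq},\qquad\|e_{\cdot q}\|_M=O_p(n^{-1/2}).$$
*Given $\mathcal G$, the $\xi_{jq}$ are independent and centered, with variances at most $C/M$.*

*Proof. Step 1: Sorting.* With probability approaching one, $n_0\ge cn$, so every block has between $cM$ and $CM$ members. Given the primitives of a ranked agent $i$, $\hat\kappa_i$ is an average of $\lfloor n/2\rfloor$ independent Bernoulli variables with mean $\kappa(w_{i1})$. Hence $\sum_i(\hat\kappa_i-\kappa(w_{i1}))^2=O_p(1)$.

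Let $i(r)$ be the agent of rank $r$, and let $w_{(r)}$ be the $r$th smallest index among the ranked agents. Sorting two vectors does not increase their Euclidean distance, and $\kappa$ is increasing. By the triangle inequality,
$$\sum_r\big(\kappa(w_{i(r),1})-\kappa(w_{(r)})\big)^2\le4\sum_i\big(\hat\kappa_i-\kappa(w_{i1})\big)^2.$$
Assumption 5 then gives $\sum_r(w_{i(r),1}-w_{(r)})^2=O_p(1)$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\max_r|w_{(r)}-G^{-1}(r/n_0)|=O_p(n^{-1/2})$. Let $\rho_j^2$ be the mean of $(w_{i1}-u_j)^2$ over block $j$. It follows that $\|\rho\|_M=O_p(n^{-1/2})$.

*Step 2: Counts.* Condition on all $(w_{i1},y_{i0})$ and on the first network. The remaining primitives and the outcome shocks are still independent across agents. By Assumption 4 and the boundedness of $\lambda$, each block member has probability at least $c$ of having $y_{i1}=y_{i2}=0$, and of being a switcher in any given cell. By Hoeffding's inequality and a union bound, with probability approaching one each of these groups has at least $cM$ members in every block.

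This event is $\mathcal G$-measurable. I work on it and set $\xi=0$ off it. On the event, the mean of $|w_{i1}-u_j|$ over any group in block $j$ is at most $C\rho_j$.

*Step 3: Link frequencies.* Condition on the primitives, the outcomes, and the wave-1 links between odd and even agents. These determine the blocks and the groups. Each of $\hat u_j$ and $\hat v_j$ is then an average of at least $cn$ independent links. The link probabilities are $f(w_{i1},w_{l1};0,0)$ and $f(g(w_{i1}),g(w_{l1});0,0)$, respectively. By Assumptions 3 and 5, the conditional mean squared errors about $u_j$ and $g(u_j)$ are at most $C(\rho_j^2+1/n)$. Averaging over $j$ proves the first claim.

*Step 4: Log odds.* Given $\mathcal G$, the directions of the switches are independent, with the probabilities in (2). These probabilities are bounded away from zero and one. Let $\hat\pi_{jq}$ be the share of upward switches and $\pi_{jq}$ its conditional mean. Since $d$ is Lipschitz,
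$$\big|F^{-1}(\pi_{jq})-d(u_j)+z_q'\theta\big|\le C\rho_j.$$
By Hoeffding's inequality, all the $\hat\pi_{jq}$ are bounded away from zero and one with probability approaching one. A Taylor expansion then gives
$$\hat o_{jq}=F^{-1}(\pi_{jq})+\xi_{jq}+O\big((\hat\pi_{jq}-\pi_{jq})^2\big),\qquad\xi_{jq}=\frac{\hat\pi_{jq}-\pi_{jq}}{\pi_{jq}(1-\pi_{jq})}.$$
The conditional second and fourth moments of $\hat\pi_{jq}-\pi_{jq}$ are at most $C/M$ and $C/M^2$. This proves the remaining claims. ∎

### A.2 Proof of Theorem 2

*Part (a).* By Lemma 2,
$$M^{-1}\sum_j\hat o_{jq}=M^{-1}\sum_jd(u_j)-z_q'\theta+O_p(n^{-1/2}).$$
The regression across cells has full rank, so $\hat\theta-\theta=O_p(n^{-1/2})$. Since $\lambda$ is Lipschitz, Lemma 2 also gives
$$\hat d=\hat A\lambda+\xi+e,\qquad\|e\|_M=O_p(n^{-1/2}),$$
where $\xi_j$ is the average of $\xi_{jq}$ over cells. The weights $\hat\psi$ are $\mathcal G$-measurable, so $\langle\hat\psi,\xi\rangle_M$ has conditional mean zero and conditional variance at most $C\|\hat\psi\|_M^2/n$. Therefore
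$$|\hat\Delta-\Delta|\le\hat B(\hat\psi)+O_p(n^{-1/2})\|\hat\psi\|_M\le O_p(1)\,\hat\omega,$$
where $\hat\omega=\min_\psi\{\hat B(\psi)+n^{-1/2}\|\psi\|_M\}$.

Because $\Lambda$ is symmetric, the objective is the maximum of $h(a)-h(b)-\langle\psi,\hat Ah-e'\rangle_M$ over the compact convex set of $(h,e')$ with $h\in\Lambda$ and $\|e'\|_M\le n^{-1/2}$. This expression is continuous and is affine in $\psi$ and in $(h,e')$. Sion's (1958) minimax theorem allows the minimum and maximum to be exchanged, which gives
$$\hat\omega=\max\big\{h(a)-h(b):\ h\in\Lambda,\ \|\hat Ah\|_M\le n^{-1/2}\big\}.$$

For $h\in\Lambda$, the function $d_h=h\circ g-h$ is $C$-Lipschitz. Assumption 4(i), a Riemann sum, and Lemma 2 give, uniformly in $h$,
$$\|d_h\|_{L^2(I)}\le C\|d_h\circ G^{-1}\|_{L^2[0,1]}\le C\|d_h(u)\|_M+C/M\le C\|\hat Ah\|_M+O_p(n^{-1/2}).$$
Hence $\hat\omega\le\omega_g(Kn^{-1/2})\le K\omega_g(n^{-1/2})$ for some $K\ge1$ with $K=O_p(1)$.

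*Part (b).* Let $h$ attain $\omega^*=\omega_g((2C_0n)^{-1/2})$, which is at least $(2C_0)^{-1/2}\omega_g(n^{-1/2})$. Define two structures by replacing $\lambda$ with $\pm h$ and $\mu_i$ with $\mu_i+\lambda(w_{i1})\mp h(w_{i1})$. Both belong to $\mathcal P$, and their contrasts are $\pm\omega^*$.

The law of $(y_{i0},X_i,w_i,\lambda(w_{i1})+\mu_i)$ is the same under both, as is the law of the links given indices and outcomes. The logit indices agree at wave 1 and differ by $2d_h(w_{i1})$ at waves 2 and 3. Two Bernoulli laws whose logits differ by $t$ have Kullback–Leibler divergence at most $t^2/8$. The divergence between the two samples, latent indices included, is therefore at most $nC_0\|d_h\|^2_{L^2(I)}\le1/2$.

By Pinsker's inequality, their total variation distance is at most $1/2$. So under one of the two structures, with probability at least $1/4$, any estimator is zero or has the wrong sign. ∎

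### A.3 Proof of Theorem 3: Upper Bounds

From here on, $\sigma$ is small, and $\lesssim$ and $\asymp$ hide constants that do not depend on $\sigma$, on $h$, or on the scales introduced below. Define
$$R_1=R_1^*=\sigma^{\frac{2s}{2s+1}}\big(\log\tfrac1\sigma\big)^{\frac{s+1}{2s+1}},\qquad R_m=\sigma^{\frac{2s}{2s+2-1/m}},\qquad R_m^*=\sigma^{\frac{2s}{2s+2m-1}}\quad(m\ge2).$$
The three parts of the theorem state that $\omega_g(\sigma)$ has order $\sigma^{2s/(2s+1)}$, $R_m$, and $R_m^*$. Fix $h\in\Lambda$ with $\|d_h\|_{L^2(I)}\le\sigma$.

*Step 1: Interpolation.* I use two elementary inequalities. First, if $|H^{(s)}|\lesssim1$ on an interval $Q$, then
$$\sup_Q|H|\lesssim\|H\|_{L^2(Q)}^{2s/(2s+1)}+|Q|^{-1/2}\|H\|_{L^2(Q)}.\tag{3}$$
On any subinterval of length $r$, Taylor's theorem and the equivalence of norms on polynomials of degree below $s$ bound $|H|$ by a multiple of $r^s+r^{-1/2}\|H\|_{L^2(Q)}$. Optimizing over $r\le|Q|$ gives (3).

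Second, suppose that an interval $Q$ of length $r$ contains $s$ points at mutual distances $\gtrsim r$, and that the values of $h$ at these points differ by at most $t$. Lagrange interpolation of the Taylor polynomial gives
$$r^j\sup_Q|h^{(j)}|\lesssim r^s+t\quad(1\le j\le s),\qquad\operatorname{osc}_Qh\lesssim r^s+t,\tag{4}$$
where $\operatorname{osc}$ is the maximum minus the minimum.

By (3), $\sup_I|d_h|\lesssim\sigma^{2s/(2s+1)}$. This proves the upper bound in part (a). It also shows that moving a point a fixed number of steps along its orbit changes $h$ by $\lesssim\sigma^{2s/(2s+1)}$.

*Step 2: Iterates near a fixed point.* Fix a basin $J$ and a fixed endpoint $p$ of multiplicity $m$. Translate and reflect so that $p=0$ and $J$ lies to its right. Let $\gamma$ be whichever of $g$ and $g^{-1}$ moves points of $J$ toward $0$. On a small interval $[0,x_0]$ we have $\gamma(w)=w-w^mv(w)$, with $v$ smooth and positive. The function $\tilde d=h\circ\gamma-h$ has $L^2$ norm $\lesssim\sigma$ on that interval.

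For $0<x\le x_0$, put $Q_x=[\gamma(x),x]$ and $N_x=\lceil x^{1-m}\rceil$. I claim that for $w\in Q_x$ and $0\le k\le sN_x$,
$$\gamma^k(w)\asymp x,\qquad(\gamma^k)'(w)\asymp1,\qquad|(\gamma^k)^{(j)}(w)|\lesssim x^{1-j}\quad(1\le j\le s).\tag{5}$$
On $(0,x]$, both $|\log(\gamma(w)/w)|$ and $|\log\gamma'(w)|$ are $\lesssim x^{m-1}$. Summing over at most $sN_x$ steps gives the first two statements.

For the third, use $\log(\gamma^k)'=\sum_{i<k}(\log\gamma')\circ\gamma^i$ and the bound $|(\log\gamma')^{(j)}|\lesssim x^{m-1-j}$ on $[0,x]$. If the statement holds up to order $j$, the chain rule bounds the $j$th derivative of each summand by a multiple of $x^{m-1-j}$. The $j$th derivative of the sum is then $\lesssim x^{-j}$, and exponentiating gives the statement at order $j+1$.

By (5), each of these steps has length $\asymp x^m$, and $N_x$ consecutive steps cover a distance $\asymp x$.

*Step 3: Bounds at scale $x$.* Put $S_x=\sum_{k<sN_x}|\tilde d\circ\gamma^k|$, and let $\sigma_x$ be the $L^2$ norm of $\tilde d$ on $[\gamma^{sN_x}(x),x]$. The intervals $\gamma^k(Q_x)$ have disjoint interiors. The Cauchy–Schwarz inequality and (5) give
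$$\|S_x\|_{L^2(Q_x)}\lesssim x^{(1-m)/2}\sigma_x.\tag{6}$$
Since $|Q_x|\asymp x^m$, some $w\in Q_x$ has $S_x(w)\lesssim x^{1/2-m}\sigma$. This bounds the variation of $h$ along the first $sN_x$ steps of the orbit of $w$.

Apply (4) on $[0,x]$ with the points $\gamma^{kN_x}(w)$, and on $[\gamma^s(x),x]$ with the points $\gamma^k(w)$, for $0\le k<s$. The results are
$$\operatorname{osc}_{[0,x]}h+x^j\sup_{[0,x]}|h^{(j)}|\lesssim x^s+x^{1/2-m}\sigma\quad(1\le j\le s),\tag{7}$$
$$\operatorname{osc}_{Q_x}h\lesssim x^{ms}+x^{1/2-m}\sigma.\tag{8}$$

Let $\delta_*=\sigma^{2/(2s+2m-1)}$. For $x\ge\delta_*$, (7) gives $|h^{(j)}|\lesssim x^{s-j}$ on $[0,x]$. Together with (5) and the chain rule, this shows that $H_x=h\circ\gamma^{N_x}-h$ has $|H_x^{(s)}|\lesssim1$ on $Q_x$. Since $|H_x|\le S_x$, (3) and (6) give
$$\sup_{Q_x}|H_x|\lesssim\big(x^{(1-m)/2}\sigma_x\big)^{2s/(2s+1)}+x^{1/2-m}\sigma.\tag{9}$$

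*Step 4: Summing over scales.* Define $x_{k+1}=\gamma^{N_{x_k}}(x_k)$. By Step 2, the ratios $x_{k+1}/x_k$ lie in a compact subset of $(0,1)$. The intervals that define the $\sigma_{x_k}$ therefore have bounded overlap, and $\sum_k\sigma_{x_k}^2\lesssim\sigma^2$.

Given a small $\delta\ge\delta_*$, let $K$ be the first index with $x_K\le\delta$, so that $x_K\asymp\delta$. Each $\gamma^{N_{x_k}}$ maps $Q_{x_k}$ onto $Q_{x_{k+1}}$. By (9), every point of $Q_{x_0}$ is carried into $Q_{x_K}$ while $h$ changes by at most a multiple of
$$E(\delta)=\sum_{k<K}\big(x_k^{(1-m)/2}\sigma_{x_k}\big)^{2s/(2s+1)}+\delta^{1/2-m}\sigma.$$

If $m=1$, take $\delta=\delta_*$. Then $K\lesssim\log(1/\sigma)$, and Hölder's inequality bounds the sum by a multiple of $K^{(s+1)/(2s+1)}\sigma^{2s/(2s+1)}$. With (7), we obtain $|h(w)-h(p)|\lesssim R_1$ on $Q_{x_0}$.

If $m\ge2$, the sum is dominated by a geometric series, and
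$$E(\delta)\lesssim\big(\delta^{(1-m)/2}\sigma\big)^{2s/(2s+1)}+\delta^{1/2-m}\sigma.$$
For $\delta=\sigma^{2/(2ms+2m-1)}$, both terms equal $\delta^{ms}=R_m$, and (8) gives $\operatorname{osc}_{Q_{x_0}}h\lesssim R_m$. For $\delta=\delta_*$, both terms are at most $\delta_*^s=R_m^*$, and (7) gives $|h(w)-h(p)|\lesssim R_m^*$ on $Q_{x_0}$.

*Step 5: Conclusion.* Every point of $J$ is a finite number of steps from a point of $Q_{x_0}$. By Steps 1 and 4, for given $w,w'\in J$ and any fixed endpoint $p$ of multiplicity $m$,
$$|h(w)-h(w')|\lesssim R_m,\qquad|h(w)-h(p)|\lesssim R_m^*.$$
For part (b), use the first bound at the endpoint of smallest multiplicity. For part (c), choose one point in each basin between $a$ and $b$, and apply the second bound on both sides of each intervening fixed point. ∎

### A.4 Proof of Theorem 3: Lower Bounds

It suffices to construct $h$ with derivatives up to order $s$ bounded uniformly in $\sigma$, with $\|d_h\|_{L^2(I)}\lesssim\sigma$, and with $|h(a)-h(b)|$ of the stated order. A small constant multiple of $h$ or $-h$ is then feasible in the definition of $\omega_g(\sigma)$. Fix a smooth function $B:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $B(0)=1$. Fix also a smooth function $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

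*Step 1: Two local perturbations.* For part (a), take $h(w)=\tau^sB((w-a)/\tau)$. Since $g'$ is bounded below, $\|d_h\|^2\lesssim\tau^{2s+1}$. Choose $\tau=\sigma^{2/(2s+1)}$.

For part (c) with $m\ge2$, let $p$ be a fixed point of multiplicity $m$ between $a$ and $b$, and take $h(w)=\tau^s\vartheta((w-p)/\tau)$. Then $d_h$ is supported where $|w-p|\lesssim\tau$, and $|d_h|\lesssim\tau^{s-1+m}$ there. Hence $\|d_h\|^2\lesssim\tau^{2s+2m-1}$, while $|h(a)-h(b)|=\tau^s$. Choose $\tau=\sigma^{2/(2s+2m-1)}$.

The remaining cases use a perturbation supported in the basin $J$ of $a$. If $J$ contains a non-fixed endpoint of $I$, extend $g$ smoothly beyond it, with $g'>0$, up to one new fixed point with the same multiplicity as the other endpoint. Restricting the resulting $h$ afterwards only lowers the norms. We may thus assume that $J=(p_-,p_+)$, with fixed endpoints of multiplicities $m_\pm$. Let $m=\min(m_-,m_+)$. In part (c) with only simple intervening fixed points, $m=1$. After a reflection, we may also assume that $\ell(w)=g(w)-w>0$ on $J$.

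*Step 2: A coordinate in which $g$ is a translation.* Choose an increasing smooth diffeomorphism $\Phi:\mathbb R\to J$ with $\Phi(0)=a$ and $\Phi(t+1)=g(\Phi(t))$. It is obtained by choosing $\Phi$ on $[0,1]$, compatibly at the endpoints, and extending by the equation. Its inverse $\phi$ is an Abel function: $\phi\circ g=\phi+1$. The standard bounded distortion argument gives
$$\phi'\asymp1/\ell,\qquad|\phi^{(j)}|\lesssim\ell^{-j}\quad(1\le j\le s).\tag{10}$$
To verify this, note that for $t\in[0,1]$ and $k\ge0$,
$$\log\Phi'(t+k)=\log\Phi'(t)+\sum_{i<k}(\log g')(\Phi(t+i)),$$
with an analogous identity for $k<0$. The intervals $\Phi([i,i+1])$ have total length $|J|$, so the right side has oscillation in $t$ bounded uniformly in $k$. Hence $\Phi'\asymp\ell\circ\Phi$ and $\sum_{i\in\mathbb Z}\Phi'(t+i)\lesssim1$.

Suppose that $|\Phi^{(i)}|\lesssim\Phi'$ for $1\le i\le j$. Differentiating the identity $j$ times shows that $(\log\Phi')^{(j)}$ is bounded, so $|\Phi^{(j+1)}|\lesssim\Phi'$. By induction these bounds hold at each fixed order. The formula for the derivatives of an inverse function then gives (10).

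*Step 3: An almost invariant perturbation.* Fix $r_0\le1/4$. If $b\in J$, then $\phi(b)$ is not an integer, and we take $r_0$ smaller than its distance to the integers. For small $\tau$ and $\tau^{1/2}\le r\le r_0$, let $B_r$ be the function of period one that equals $B(t/r)$ on $[-1/2,1/2]$. Put $\delta_\pm=(\tau/r)^{1/m_\pm}$, and define
$$\zeta(w)=\vartheta\Big(\frac{w-p_-}{\delta_-}\Big)\,\vartheta\Big(\frac{p_+-w}{\delta_+}\Big),\qquad h_r=\tau^s\,(B_r\circ\phi)\,\zeta,$$
with $h_r=0$ outside $J$. Then $h_r(a)=\tau^s$ and $h_r(b)=0$.

On the support of $\zeta$ we have $r\ell\gtrsim\tau$. Where $\zeta$ is not constant, $\ell\asymp\delta_\pm^{m_\pm}\le\delta_\pm$. By (10),
$$|h_r^{(j)}|\lesssim\tau^s(r\ell)^{-j}\,\mathbf 1\{r\ell\ge c\tau\}\qquad(0\le j\le s).\tag{11}$$

Because $B_r\circ\phi$ is invariant under $g$,
$$d_{h_r}=\tau^s\,(B_r\circ\phi)\,(\zeta\circ g-\zeta).$$
This function is supported where $|w-p_\pm|\asymp\delta_\pm$, and there $|\zeta\circ g-\zeta|\lesssim\delta_\pm^{m_\pm-1}$. By (10), the support of $B_r\circ\phi$ fills a fraction $\lesssim r$ of each interval $\Phi([i,i+1])$. Therefore
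$$\|d_{h_r}\|^2\lesssim\tau^{2s}\,r\sum_\pm\delta_\pm^{2m_\pm-1}\lesssim\tau^{2s+1}(\tau/r)^{1-1/m}.\tag{12}$$

*Step 4: Choice of scales.* If $m\ge2$, take $h=h_{r_0}$ and $\tau=\sigma^{2/(2s+2-1/m)}$. By (11) the derivatives are bounded, by (12) $\|d_h\|\lesssim\sigma$, and $h(a)-h(b)=\tau^s=R_m$.

If $m=1$, let $h$ be the sum of the $h_r$ over the $K\asymp\log(1/\tau)$ values $r=2^{-k}r_0$, $k\ge0$, that are at least $\tau^{1/2}$. We have $|h|\le K\tau^s\lesssim1$. For $1\le j\le s$, the bounds (11) form a geometric series at each point, with sum $\lesssim\tau^{s-j}\le1$. The scales $\delta_\pm$ are geometric in $k$, so the supports of the $d_{h_r}$ have bounded overlap. Hence (12) gives $\|d_h\|^2\lesssim K\tau^{2s+1}$.

Choose $\tau=(\sigma^2/\log(1/\sigma))^{1/(2s+1)}$. Then $\|d_h\|\lesssim\sigma$ and $h(a)-h(b)=K\tau^s\asymp R_1$. This completes parts (b) and (c). ∎

## References

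Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, 86:655–683.

Auerbach, E. (2022). Identification and estimation of a partially linear regression model using network data. *Econometrica*, 90:347–365.

Banach, S. (1925). Sur les lignes rectifiables et les surfaces dont l'aire est finie. *Fundamenta Mathematicae*, 7:225–236.

Bickel, P. J. and Chen, A. (2009). A nonparametric view of network models and Newman–Girvan and other modularities. *Proceedings of the National Academy of Sciences*, 106:21068–21073.

Breunig, C. and Johannes, J. (2016). Adaptive estimation of functionals in nonparametric instrumental regression. *Econometric Theory*, 32:612–654.

Chan, S. H. and Airoldi, E. M. (2014). A consistent histogram estimator for exchangeable graph models. *Proceedings of the 31st International Conference on Machine Learning*.

Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory*, 27:497–521.

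D'Haultfœuille, X. and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 83:1199–1210.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22:238–270.

Gueyap Kounga, B. R. (2026). Semiparametric dynamic logit model with endogenous networks. arXiv:2606.16230.

Henderson, D. J., Carroll, R. J., and Li, Q. (2008). Nonparametric estimation and testing of fixed effects panel data models. *Journal of Econometrics*, 144:257–275.

Honoré, B. E. and Kyriazidou, E. (2000). Panel data discrete choice models with lagged dependent variables. *Econometrica*, 68:839–874.

Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Annals of Statistics*, 32:1781–1804.

Kuczma, M., Choczewski, B., and Ger, R. (1990). *Iterative Functional Equations*. Cambridge University Press.

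Mammen, E., Støve, B., and Tjøstheim, D. (2009). Nonparametric additive models for panels of time series. *Econometric Theory*, 25:442–481.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176.

Sunada, K. (2026). Closed-form estimation and uniform inference in additively separable triangular models with a nonseparable first stage. arXiv:2608.22605.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica*, 83:1185–1197.
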